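# Multi-Task Classification with Arbitrary Hypothesis Spaces: Minimax Rates and the Limits of Rademacher Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the best possible excess error of multi-task classification with an arbitrary hypothesis space, for $T$ tasks and $N$ examples per task. The error is governed by the $\ell_1$ norm of a vector of task radii obtained from shattered sets, up to a factor $\Lambda\asymp\log\min\{N,T\}$ and the cost of one free parameter per task. The factor is optimal: two spaces can shatter exactly the same sets while their minimax errors differ by order $\Lambda$. We then show that, in contrast to single-task classification, Rademacher complexity does not give the minimax rate, and every learner that stays inside the hypothesis space can be suboptimal. The worst-case loss is a factor $\Lambda^{2/3+o(1)}$ for equal sample sizes and $T^{2/3+o(1)}$ for arbitrary ones, and we prove both the upper and the lower bounds. Finally, we obtain the minimax rate of the kernel spaces with learned radii of Li, Georgiopoulos and Anagnostopoulos.

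**Keywords:** Multi-task Learning, Minimax Rates, Rademacher Complexity, Improper Learning

## 1 Introduction

Multi-Task Learning (MTL) trains $T$ classifiers together, so that knowledge of how the tasks are related can substitute for data [3]. This knowledge is expressed through a Hypothesis Space (HS) $\mathcal F$ of tuples $f=(f_1,\dots,f_T)$. Most generalization analyses select a family of such spaces and bound its Empirical Rademacher Complexity (ERC) [15, 16, 19].

Li, Georgiopoulos and Anagnostopoulos [14] considered a family in which the tasks compete for a common budget:

$$\mathcal F_s\triangleq\big\{(\langle w_t,\phi(\cdot)\rangle)_{t=1}^T:\ \|w_t\|^2\le\lambda_t^2R,\ \lambda\succeq0,\ \|\lambda\|_s\le1\big\}.\tag{1}$$

The radii $\lambda_t$ are learned. They bounded the ERC of $\mathcal F_s$ and of its multiple-kernel extension, found the bounds to be smallest at $s=1$, and checked numerically that they are close to the ERC.

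Their analysis raises two questions. First, which property of a multi-task HS determines the error that can be achieved with it? Second, is the ERC the right measure of that error, even when it is computed exactly?

For one task, the answers are classical. The VC bound, the worst-case ERC, the worst-case excess error of Empirical Risk Minimization (ERM) and the minimax excess error all agree up to constants. For tasks that share a representation, the VC dimension of the pooled class plays the same role [1]. For a budget such as (1), however, the pooled dimension can overestimate the error by a factor $\sqrt T$.

In this paper we address both questions for an arbitrary HS. Given a shattered set $S$ with $|S_t|$ points in task $t$, regard $\sqrt{|S_t|}$ as the radius of that task, and let $\rho$ be the largest possible mean radius. Section 2 shows that the minimax excess error $\mathcal E$ satisfies

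$$\frac{\rho}{16\sqrt N}\le\mathcal E\le C\Lambda\,\frac{\rho+1}{\sqrt N},\qquad \Lambda\triangleq\log_2(2\min\{N,T\}),$$

and that $\Lambda$ cannot be improved. The main step is a structure theorem, which extracts learned radii like those in (1) from any HS.

Section 3 answers the second question negatively. The worst-case ERC gives the minimax error of learners whose output lies in $\mathcal F$, but other learners can do better by an unbounded factor. We determine the exponent of this factor: it is $\Lambda^{2/3+o(1)}$ with equal sample sizes and $T^{2/3+o(1)}$ in general. Section 4 returns to the spaces (1). All proofs are given in the Appendix.

## 2 Arbitrary Hypothesis Spaces

Task $t$ has an input set $\mathcal X_t$, taken to be countable to avoid measurability questions. It supplies $N_t$ i.i.d. examples from a distribution $P_t$ on $\mathcal X_t\times\{\pm1\}$, independently of the other tasks. We write $N$ when all $N_t$ are equal.

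A *point* is a pair $z=(t,x)$, and $f(z)\triangleq f_t(x)$. An HS is any nonempty set of real-valued functions on points. It is *binary* if all values are $\pm1$. It *has offsets* if it is closed under replacing any component $f_t$ by either of the constants $\pm1$. The letters $c,C$ denote positive absolute constants.

### 2.1 Theoretical Results

Define the margin error and the minimax excess error by

$$er(f)\triangleq\frac1T\sum_{t=1}^TP_t\{yf_t(x)<1\},\qquad
\mathcal E(\mathcal F)\triangleq\inf_{\hat h}\sup_{P_1,\dots,P_T}\Big(E\,er(\hat h)-\inf_{f\in\mathcal F}er(f)\Big).$$

The infimum is over randomized learners with $\pm1$-valued output. For such functions, $er$ is the usual classification error.

A *design* is an array of points $z_{ti}$, $i\le N_t$, where $z_{ti}$ belongs to task $t$ and repetitions are allowed. The pairs $(t,i)$ are its *positions*. Let $\psi(u)=1$ for $u\ge1$ and $\psi(u)=-1$ otherwise. For i.i.d. Rademacher signs $\sigma_{ti}$, put

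$$\Delta_{\mathcal F}(\sigma)\triangleq\max_{f\in\mathcal F}\sum_{t,i}\frac{\psi(\sigma_{ti}f(z_{ti}))}{N_t},\qquad
\mathcal R(\mathcal F)\triangleq\frac1T\sup_{\text{designs}}E\Delta_{\mathcal F}.$$

For a binary HS, $2\mathcal R$ is the worst-case ERC in the normalization of [14]. For $T=1$, $E\Delta_{\mathcal F}$ is the generalized Rademacher complexity of [21]. We start with two lemmas whose proofs adapt known single-task arguments.

**Lemma 1.** *Every HS satisfies $\mathcal E(\mathcal F)\le\mathcal R(\mathcal F)/2$.*

**Lemma 2.** *Choose $m_t\le N_t$ points $z_{ti}$ in each task, with repetitions and $m_t=0$ allowed. Let*

$$K\triangleq\sum_t\sqrt{m_t/N_t}>0,\qquad G\triangleq E\sup_{f\in\mathcal F}\sum_t\sum_{i\le m_t}\frac{\sigma_{ti}f(z_{ti})}{\sqrt{m_tN_t}}.$$

*If $\mathcal F$ is binary, then $\mathcal E(\mathcal F)\ge G^2/(16TK)$.*

A set $S$ of points is *shattered* if for every $\sigma\in\{\pm1\}^S$ some $f\in\mathcal F$ satisfies $\sigma_zf(z)\ge1$ on $S$. Let $S_t$ be its part in task $t$. For equal sample sizes, define the *mean radius*

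$$\rho\triangleq\max\Big\{\frac1T\sum_{t=1}^T\sqrt{|S_t|}:\ S\text{ is shattered and }|S_t|\le N\ \forall t\Big\},\qquad W\triangleq T(\rho+1).$$

Fix a design and a set $J$ of tasks with $n$ positions in total. We say that $\mathcal F'$ has *capacity* $d\ge1$ on $J$ if the following holds for every integer $l\ge1$. There is a set $\mathcal G_l\subseteq\{\pm1\}^n$ with $\ln|\mathcal G_l|\le dl^8$ such that every $f\in\mathcal F'$ *conflicts* with some $g\in\mathcal G_l$ in at most $2^{-l}n$ positions. A conflict at position $a$ means $g_af(z_a)\le-1$.

**Theorem 1.** *Assume equal sample sizes. For every HS and every design, there are a subset $\mathcal F'\subseteq\mathcal F$ and a partition of the tasks into nonempty groups $J_1,J_2,\dots$ such that $|J_j|\le2^{1-j}T$, the set $\mathcal F'$ has capacity $CW^2/|J_j|$ on $J_j$, and*

$$E\Delta_{\mathcal F}\le E\Delta_{\mathcal F'}+CT/\sqrt N.$$

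This decomposition leads to the general rate.

**Theorem 2.** *With equal sample sizes, every HS satisfies*

$$2\mathcal E(\mathcal F)\le\mathcal R(\mathcal F)\le C\Lambda\,\frac{\rho+1}{\sqrt N}.$$

*If $\mathcal F$ is binary or has offsets, then $\mathcal E(\mathcal F)\ge\rho/(16\sqrt N)$. If it has offsets, then also $\rho\ge1$.*

The next result shows that the factor $\Lambda$ is necessary, even if $\rho$ is replaced by any other function of the shattered sets.

**Theorem 3.** *For all $N,T\ge16$ there are binary spaces $\mathcal F$ and $\mathcal F^\circ$ that shatter exactly the same sets, have $\rho\le C$, and satisfy*

$$\mathcal E(\mathcal F)\ge c\Lambda/\sqrt N,\qquad\mathcal E(\mathcal F^\circ)\le C/\sqrt N.$$

### 2.2 Analysis

We make four observations about these results.

- The pooled VC bound $\sqrt{\max|S|/(NT)}$ uses the quadratic mean of the radii $\sqrt{|S_t|}$, whereas Theorem 2 uses their arithmetic mean. For example, take $\mathcal F_1$ with $\sqrt R=T$, orthonormal features and $N\ge T^2$. It shatters $T^2$ points in one task, so the pooled bound is $\sqrt{T/N}$. Yet $\rho=1$, and Theorem 6 below gives the rate $1/\sqrt N$.

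- In Theorem 1, each task of $J_j$ accounts for capacity of order $\lambda_t^2$, where $\lambda_t=W/|J_j|$. These radii sum to $W$ in every group. In this sense, the $s=1$ budget of [14] is present in every multi-task HS.

- The upper and lower bounds use the same margin, and neither requires convexity or a shared representation. For $T=1$, they recover the in-expectation rate of [21].

- The additive $1$ matters only when $\rho<1$, and it cannot simply be omitted. If all tasks must use the same constant classifier, then $\rho=1/T$, while the minimax error has order $1/\sqrt{NT}$.

## 3 Learning Inside the Hypothesis Space

In this section $\mathcal F$ is binary. A learner is *proper* if its possibly random output lies in $\mathcal F$. This covers ERM over $\mathcal F$ with any regularizer. Let $\mathcal E_{\rm prop}(\mathcal F)$ be the minimax excess error over proper learners.

### 3.1 Theoretical Results

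We first identify what the ERC measures.

**Lemma 3.** $\mathcal R(\mathcal F)/16\le\mathcal E_{\rm prop}(\mathcal F)\le\mathcal R(\mathcal F)$, *and ERM satisfies the upper bound.*

The slack in the Rademacher approach is therefore the ratio $\mathcal E_{\rm prop}/\mathcal E$. The following two theorems bound it from both sides.

**Theorem 4.** *Every binary HS satisfies*

$$\mathcal E_{\rm prop}(\mathcal F)\le C\Lambda^{2/3}\ln^5(2\Lambda)\,\big(\mathcal E(\mathcal F)+N^{-1/2}\big)\quad\text{for equal sample sizes,}$$

$$\mathcal E_{\rm prop}(\mathcal F)\le CT^{2/3}\ln^5(2T)\,\mathcal E(\mathcal F)\quad\text{for arbitrary sample sizes.}$$

**Theorem 5.** *For all $N,T\ge C$ there is a finite binary HS with*

$$\mathcal E(\mathcal F)\le\frac C{\sqrt N},\qquad\mathcal E_{\rm prop}(\mathcal F)\ge\frac c{\sqrt N}\Big(\frac{\Lambda}{\ln\Lambda}\Big)^{2/3}.$$

*For every $T\ge8$ there are a finite binary HS and sizes $N_1^0,\dots,N_T^0$ such that, for every integer $n\ge1$ and $N_t=nN_t^0$,*

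$$\mathcal E(\mathcal F)\le CT^{-4/3}n^{-1/2},\qquad\mathcal E_{\rm prop}(\mathcal F)\ge cT^{-2/3}n^{-1/2}.$$

### 3.2 Analysis

Several remarks on Theorems 4 and 5 follow.

- In the second example, a proper learner needs order $T^{4/3}$ times as many examples to match an improper one. The first example shows that the separation persists when all tasks have the same amount of data.

- In both examples the tasks form $L$ levels of increasing difficulty. The classifier on the earlier levels determines which $\epsilon$-fraction of the next level may be labelled freely. At each level, either a pointwise majority vote competes with the best member of $\mathcal F$, or the data narrow that member's earlier levels down to a short list.

- This explains the exponent. In common units, proper learners pay $L\sqrt\epsilon$, while the improper learner pays $1+L\epsilon^{3/2}$. The ratio is largest at $\epsilon\asymp L^{-2/3}$. Theorem 4 shows that no other construction gives a larger exponent.

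## 4 Discussion

### 4.1 Relation to the spaces with learned radii

Let $\mathcal F_{s,1}$ be the extension of (1) in which $\phi$ is learned as well, as the feature map of a convex combination of $M$ kernels with $k_m(x,x)\le1$ [14]. The case $M=1$ is $\mathcal F_s$. Put $B\triangleq\sqrt R\,T^{-1/s}$, so that the constraint reads $(\frac1T\sum_t\|w_t\|^s)^{1/s}\le B$.

**Theorem 6.** *For all $s\in[1,\infty]$ and $B\ge1$,*

$$\mathcal E(\mathcal F_{s,1})\le C\Big[\frac B{\sqrt N}+\Big(\frac{B^2\ln M}{NT}\Big)^{1/3}\Big].$$

*If one kernel has $N$ orthonormal feature vectors in each task, then $\mathcal E(\mathcal F_{s,1})\ge c\min\{1,B/\sqrt N\}$.*

The worst-case rate of $\mathcal F_s$ is thus $\min\{1,B/\sqrt N\}$ for every $s$ and $T$. The decay with $T$ found in [14] at fixed $R$ reflects the shrinking of $B$. Still, the theorem supports their preference for $s=1$: at a given $B$, it is the largest of the spaces and has the same rate as the others.

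In our normalization, their $s=1$ bounds are $B\sqrt{\ln T/N}$ and $B\sqrt{\ln(MT)/N}$. Theorem 6 removes $\ln T$, and it shows that the cost of learning the kernel vanishes as $T\to\infty$.

### 4.2 Other related works

The closest multi-task result that we know is that of Aliakbarpour et al. [1]. They characterize learning with a shared representation by the pooled VC dimension, continuing the analysis of Baxter [3]. Once the representation is fixed, their tasks choose classifiers independently from a common class, which excludes budgets such as (1). The bounds of [15, 16, 19] rest on global or local Rademacher complexities of particular families. Hanneke and Kpotufe [9] study a different model, in which all tasks share an optimal classifier.

A margin space is a partial concept class in the sense of [2]. Zou [21] obtained the optimal single-task agnostic rate for such classes, by chaining over $\epsilon$-disambiguations and adapting a minimax forecaster. Our Lemma 1 is a weighted version of the latter step, proved with Cover's forecaster [5]. Our sets $\mathcal G_l$ are $\epsilon$-disambiguations, and Lemma 5 in the Appendix is essentially Zou's chaining bound, for which we include a short proof. Obtaining short descriptions by boosting is also known [2, 8]. The new step in Theorem 1 is to boost all tasks in parallel and read off the groups from the tasks on which boosting succeeds.

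Proper learners are known to be suboptimal in multiclass problems [6], in binary problems with small optimal error [10], and, for deterministic outputs, under the worst-task criterion [20]. The idea that data can reveal the target to an improper learner appears in [6]. Theorem 5 concerns binary labels, average error, unrestricted noise and randomized learners. For one task, ERM is minimax optimal in exactly this setting.

## 5 Conclusions

We showed that the minimax error of a multi-task HS is governed by an $\ell_1$ budget on task radii, up to an optimal logarithmic factor and one parameter per task. We also showed that Rademacher complexity measures the error of proper learners, and that it can exceed the minimax error by $\Lambda^{2/3+o(1)}$, or by $T^{2/3+o(1)}$ for unequal sample sizes. The exponent $2/3$ is optimal in both cases.

The lower-order factors between Theorems 4 and 5 remain open. Our learners are not claimed to be computationally efficient, and the separating spaces are probabilistic constructions.

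## 6 Appendix

### 6.1 Preliminaries

Auxiliary symbols are local to each subsection. We use the inequalities of Hoeffding, Chernoff, McDiarmid and Pinsker, the sub-Gaussian maximal inequality, and the contraction principle [4, 13]. By Jensen's inequality, adding positions cannot decrease the expected maximum of a Rademacher sum. We also need four published facts.

- **(P1)** If $H\subseteq\{\pm1\}^n$ has VC dimension $d$, there is a rule for predicting each coordinate from the others that errs on at most $d$ coordinates of every $y\in H$ [12].
- **(P2)** For $d\ge1$ and $0<\epsilon\le1$, such an $H$ is covered by $(C/\epsilon)^d$ Hamming balls of radius $\epsilon n$ [11].
- **(P3)** If finite Gaussian vectors satisfy $EX_a=EY_a$ and $E(X_a-X_b)^2\le E(Y_a-Y_b)^2$ for all $a,b$, then $E\max_aX_a\le E\max_aY_a$ (Sudakov–Fernique; see [7]).
- **(P4)** For i.i.d. pairs $(U_i,V_i)$, the maximal correlation of $(U_i)_i$ and $(V_i)_i$ equals that of $U_1$ and $V_1$ [18].

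**Lemma 4.** *Let $(x_i,y_i)_i$ be an i.i.d. sample on a finite input set. If each $Y_x$ is a function of $(y_i1\{x_i=x\})_i$, then $\operatorname{Var}\sum_xY_x\le6\sum_x\operatorname{Var}Y_x$.*

*Proof.* Let $p_x$ be the mass of $x$. For one example, take functions $U$ of $y_11\{x_1=x\}$ and $V$ of $y_11\{x_1=x'\}$, where $x\ne x'$. Subtract constants so that both vanish at the argument $0$. Then $\operatorname{Cov}(U,V)=-EU\,EV$, and $(EU)^2\le p_xEU^2$ gives $(EU)^2\le\frac{p_x}{1-p_x}\operatorname{Var}U$.

By (P4), the correlation of $Y_x$ and $Y_{x'}$ is thus at most $2\sqrt{p_xp_{x'}}$ when both masses are at most $1/2$. Cauchy–Schwarz proves the claim for these inputs, with constant $3$. There is at most one other input, and including it at most doubles the constant. ∎

**Lemma 5.** *If $\mathcal F'$ has capacity $d$ on a group with $n$ positions, then $E\max_{f\in\mathcal F'}\sum_a\psi(\sigma_af(z_a))\le C\sqrt{dn}$.*

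*Proof.* We may assume $d\le n$. Put $\epsilon_l=2^{-l}$ and $\mathcal G_0=\{0\}$, and let $l_0$ be the least $l\ge1$ with $\epsilon_l\le\sqrt{d/n}$. Let $X_l$ be the maximum of $|\langle\sigma,g-g'\rangle|/\|g-g'\|$ over $g\in\mathcal G_l$ and $g'\in\mathcal G_{l-1}$, with $0/0=0$. Then $EX_l^2\le Cdl^8$.

Fix $\sigma$ and $f$, and let $g_l\in\mathcal G_l$ approximate $f$. Put $s_a=\sigma_a\psi(\sigma_af(z_a))$, so that the sum of interest is $\langle\sigma,s\rangle$. Let $b_l$ count the positions with $\sigma_af(z_a)<1$ and $g_{l,a}=\sigma_a$. At all other positions, $g_{l,a}\neq s_a$ implies a conflict. Hence, for $l\ge1$,

$$\|g_l-s\|^2\le4(\epsilon_ln+b_l),\qquad\langle\sigma,s-g_l\rangle\le2\epsilon_ln-2b_l.$$

Also $\|g_0-s\|^2=n$. Stop at the first $l\le l_0$ with $b_l\ge2\epsilon_ln$, or at $l_0$ if there is none, and call this index $k$. Then $\langle\sigma,s-g_k\rangle\le2\epsilon_{l_0}n-b_k$. Telescoping $g_k$ gives

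$$\langle\sigma,s\rangle\le C\sum_{l\le k}X_l\sqrt{\epsilon_ln}+2X_k\sqrt{b_k}-b_k+2\epsilon_{l_0}n
\le\sum_{l\le l_0}\big(CX_l\sqrt{\epsilon_ln}+X_l^2\big)+2\sqrt{dn}.$$

The right side does not depend on $f$. Its expectation is at most $C\sqrt{dn}+Cdl_0^9\le C\sqrt{dn}$. ∎

### 6.2 Proof to Lemma 1

Order the positions of a design as $a=1,\dots,n$, and give each position of task $t$ the weight $\omega_a=1/(TN_t)$. Define

$$\varphi(y)=\min_f\sum_a\omega_a1\{y_af(z_a)<1\}=\frac12-\frac{\Delta_{\mathcal F}(y)}{2T},\qquad\varphi_a(y_{\le a})=E\varphi(y_{\le a},\sigma_{>a}).$$

At position $a$, predict $+1$ with probability

$$\frac12+\frac{\varphi_a(y_{<a},-1)-\varphi_a(y_{<a},+1)}{2\omega_a}.$$

This lies in $[0,1]$, because flipping $y_a$ changes $\varphi$ by at most $\omega_a$. The mistake probability times $\omega_a$ equals $\omega_a/2+\varphi_a-\varphi_{a-1}$. The total weighted mistake probability is therefore $\frac12+\varphi(y)-E\varphi(\sigma)\le\varphi(y)+\mathcal R/2$.

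To classify a new input of task $t$, substitute it for a uniformly chosen training input of that task, and return the prediction at that position. The modified sample has the same law as the original. So the expected error is at most the expectation of $\varphi(y)+\mathcal R/2$ over the training sample, which is at most $\inf_fer(f)+\mathcal R/2$. ∎

### 6.3 Proof to Lemma 2

Put $c_t=(m_tN_t)^{-1/2}$, so that $\sum_{t,i}c_t=K$ and $0\le G\le K$. Let $\tau=G/(4K)$ and $\beta_t=\tau\sqrt{m_t/N_t}\le1/4$.

Draw $\sigma$ uniformly. Under $P_t$, choose $i\le m_t$ uniformly and give $z_{ti}$ a label of mean $\beta_t\sigma_{ti}$. Tasks with $m_t=0$ receive fair labels. Every binary $h$ then has

$$er(h)=\frac12-\frac\tau{2T}\sum_{t,i}c_t\sigma_{ti}h(z_{ti}).$$

Reveal the indices $i$ to the learner. Flipping one $\sigma_{ti}$ changes the law of the data by KL divergence $\frac{N_t}{m_t}\beta_t\ln\frac{1+\beta_t}{1-\beta_t}\le4\tau^2$. By Pinsker's inequality, $E\sigma_{ti}\hat h(z_{ti})\le2\tau$. The average excess error is at least $\frac\tau{2T}(G-2\tau K)=G^2/(16TK)$. ∎

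The same argument applies, with $G$ replaced by $K$, to a real-valued HS and a shattered set that meets every task. The shattering functions have absolute value at least $1$ on the supports, so their margin error equals the error of their signs.

### 6.4 Proof to Theorem 1

Fix a nonempty set $J$ of $k$ tasks and an integer $l\ge1$. Call a sign vector *$(J,l)$-good for $f$* if, in all but $k/(4l^2)$ tasks of $J$, it conflicts with $f$ in at most $2^{-l}N$ positions. We first construct a distribution, independent of $f$, under which a good vector has probability at least $\exp(-Cl^8W^2/k)$. Put

$$r=l+2,\qquad m=\lceil(24rl^2W/k)^2\rceil.$$

Since $W\ge k$, we have $km\le Cl^6W^2/k$.

**A weak learner.** Let $U_t$ be the set of positions of task $t$ where $|f|\ge1$, and let $J_0=\{t\in J:|U_t|>2^{-l}N\}$. The other tasks automatically have few enough conflicts. Given distributions $Q_t$ on $U_t$ for $t\in J_0$, draw $m$ positions from each and label them by $\operatorname{sign}f$.

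For any such array, the labelings that $\mathcal F$ realizes with margin $1$ have VC dimension at most $\sqrt mW$. Indeed, shattered coordinates give a shattered set with $|S_t|\le\min\{m,N\}$, and $|S|\le\sqrt m\sum_t\sqrt{|S_t|}$.

To classify a position of task $t$, substitute it for a uniformly chosen one of that task's $m$ draws, and apply (P1) to the resulting array. This defines a sign vector $g$. Let $\varepsilon_t=Q_t\{g\ne\operatorname{sign}f\}$. Substitution preserves the law of the array, so $E\sum_t\varepsilon_t\le W/\sqrt m$. With probability at least $1/2$, therefore,

$$\sum_{t\in J_0}\varepsilon_t\le\frac{k}{12rl^2}.\tag{2}$$

Extend the rule arbitrarily to nonrealizable inputs and to tasks outside $J_0$. Given $J_0$, it depends on $f$ only through its input.

**Boosting.** Run $r$ rounds. In each round, give a position of $U_t$ the weight $4^e$, where $e$ counts the earlier mistakes there, and let $Q_t$ be proportional to these weights. Suppose every round satisfies (2). Then, in all but $k/(4l^2)$ tasks, the errors $\varepsilon_t$ sum to at most $1/3$ over the rounds.

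Each round multiplies the total weight of task $t$ by $1+3\varepsilon_t$, so in these tasks the final weight is at most $3N$. A position misclassified by the majority vote has weight at least $2^r$. There are thus at most $2^{-l}N$ such positions, and the vote is $(J,l)$-good.

**Removing the dependence on $f$.** In every round, $Q_t(i)\le4^r2^l/N$. The input of the weak learner therefore has density at most $2^{(2r+l+1)km}$ relative to uniform positions with uniform labels.

Now choose $J_0\subseteq J$ uniformly, run the weak learner on $r$ independent uniform inputs, and take the majority vote. Given the correct $J_0$ and any earlier rounds, (2) holds with probability at least $2^{-1-(2r+l+1)km}$. For every $f$, the vote is thus good with probability at least

$$p=2^{-k-r-r(2r+l+1)km}\ge\exp(-Cl^8W^2/k).$$

**The groups.** For every $(J,l)$, let $\mathcal G_{J,l}$ consist of $\lceil2(T+l)/p\rceil$ independent votes. As $W^2/k\ge T$, we have $\ln|\mathcal G_{J,l}|\le Cl^8W^2/k$.

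Call $f$ *covered* if every $\mathcal G_{J,l}$ contains a good vector for it. A fixed $f$ fails to be covered with probability at most $2^T\sum_le^{-2(T+l)}<1/2$. Choose a maximizer $f_\sigma$ of $\Delta_{\mathcal F}(\sigma)$ for each $\sigma$. By averaging, we can fix the sets $\mathcal G_{J,l}$ so that $f_\sigma$ is covered for at least half of all $\sigma$.

Let $f$ be covered, and select one good vector for each $(J,l)$. Since $\sum_l1/(4l^2)<1/2$, every $J$ contains $\lceil|J|/2\rceil$ tasks that are exceptional for no $l$. Starting from all $T$ tasks, remove such a subset, call it $J_1$, and repeat on the remainder. At step $j$, at most $2^{1-j}T$ tasks remain. Hence at most $4^T$ partitions can arise.

Let $\mathcal F'$ consist of the covered $f_\sigma$ with the most likely partition. It has the required capacity on $J_j$, as witnessed by the sets $\mathcal G_{J,l}$ for the remainder $J\supseteq J_j$ at step $j$.

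Finally, $X=\Delta_{\mathcal F}-\Delta_{\mathcal F'}$ is nonnegative and vanishes with probability at least $8^{-T}$. Flipping one sign changes it by at most $4/N$. McDiarmid's inequality gives $8^{-T}\le\exp(-N(EX)^2/(8T))$, so $EX\le CT/\sqrt N$. ∎

### 6.5 Proof to Theorem 2

Fix a design, apply Theorem 1, and maximize separately in each group. By Lemma 5, each group contributes at most

$$\frac CN\sqrt{\frac{W^2}{|J_j|}\,|J_j|N}=\frac{CW}{\sqrt N}.$$

If $T\le N$, there are no groups with $j>\Lambda$. Otherwise, these groups contain at most $2T/N$ tasks in total, and each task contributes at most $1$. Thus $E\Delta_{\mathcal F}\le C\Lambda W/\sqrt N$, and Lemma 1 gives the upper bound.

For the lower bound, apply Lemma 2 to a set attaining $\rho$, with $G=K=T\rho/\sqrt N$. If $\mathcal F$ has offsets, a shattered set can be extended by one point in every task that it misses. A maximizing set therefore meets every task. This gives $\rho\ge1$, and the remark after the proof to Lemma 2 applies. ∎

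### 6.6 Proof to Theorem 3

Let $L=\lfloor\log_{16}\min\{N,T\}\rfloor$ and $k=4^L\lfloor T/4^L\rfloor\in[T/2,T]$. Level $j\le L$ consists of $k4^{-j}$ tasks with $16^j$ inputs each, so it has $n_j=k4^j$ points. On the unused tasks, all functions equal $1$.

For $i<j$ and each labeling $u$ of level $i$, let $Z_j(u)$ contain each point of level $j$ with probability $2^{i-j-2}$, all choices being independent. Let $\mathcal F$ consist of the labelings $f$ that equal $+1$ on $Z_j(f|_{\text{level }i})$ for all $i<j$. We need two properties.

**Covering.** For all $i<j$, any $4^{j-i}$ distinct labelings of level $i$ have sets $Z_j$ that together miss fewer than $8\cdot2^{i-j}n_j$ points.

There are at most $2^{n_j}$ choices of the labelings and at most $2^{n_j}$ choices of a missed set of that size. Each combination occurs with probability at most $e^{-2n_j}$. So the property fails with probability at most $\sum_jj(2/e)^{2n_j}<1/4$.

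**Fitting.** Use every point of every level once in Lemma 2, so that $K=Lk/\sqrt N$. We want $G\ge K/2$.

Given $\sigma$, build $f$ level by level, taking $f=\sigma$ except where $+1$ is forced. A point is forced with probability at most $1/4$, independently of its own sign. Thus $G$ has mean at least $3K/4$ over the construction. As $G\le K$, we get $G\ge K/2$ with probability at least $1/2$.

Fix a construction with both properties. Lemma 2 gives $\mathcal E(\mathcal F)\ge L/(128\sqrt N)$.

Next, let $S$ be shattered, with $s_j$ points at level $j$. By Cauchy–Schwarz, level $j$ contributes at most $k\sqrt{s_j/n_j}$ to $\sum_t\sqrt{|S_t|}$. The levels with $s_j<2L$ contribute at most $\sqrt{2Lk}\le k$ in total.

If there is another level, let $i$ be the first one. For each $j>i$, the functions that equal $-1$ on the level-$j$ part of $S$ induce at least $4^L$ labelings of level $i$. All their sets $Z_j$ miss $S$, so $s_j\le8\cdot2^{i-j}n_j$. Summing the geometric series gives $\rho\le C$.

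Finally, let $\mathcal F^\circ=\{2\cdot1_S-1:S\text{ is shattered by }\mathcal F\}$. Shattered sets are closed under taking subsets, so $\mathcal F^\circ$ shatters the same sets as $\mathcal F$. With orthonormal features, $1_{S_t}$ is a linear function of norm $\sqrt{|S_t|}$. Inequality (7) below, with $M=1$ and $B=\max\{1,\rho\}$, gives $\mathcal R(\mathcal F^\circ)\le C/\sqrt N$. Lemma 1 completes the proof. ∎

### 6.7 Proof to Lemma 3

The upper bound is the usual symmetrization bound for ERM.

For the lower bound, take a design, make eight copies of each position, and label all copies by independent signs. Let $P_t$ be uniform on the $8N_t$ labelled copies. A sum of eight signs is symmetric and has mean absolute value at least $2$. By Jensen's inequality,

$$E\min_fer(f)\le\frac12-\frac{2E\Delta_{\mathcal F}}{16T}.$$

Reveal to the learner which copies were sampled. The labels of unseen copies are independent of its output. At most $N_t$ copies are seen in task $t$, and their selection is independent of the labels. A proper learner therefore has $E\,er(\hat h)\ge\frac12-\mathcal R/16$. Subtract the two bounds and take the supremum over designs. ∎

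### 6.8 Proof to Theorem 4

Both inequalities follow from one lemma.

**Lemma 6.** *Let $\mathcal F'\subseteq\mathcal F$ be binary. Fix a design and at most $L$ disjoint groups. Suppose that group $j$ has $k_j$ tasks of sample size $\nu_j$, and that $\mathcal F'$ has capacity $d_j\ge k_j$ on it. If $V\ge T\mathcal E(\mathcal F)$ and $V\ge\sqrt{k_jd_j/\nu_j}$ for all $j$, then*

$$E\max_{f\in\mathcal F'}\sum_j\nu_j^{-1}\langle\sigma,f\rangle_j\le CL^{2/3}\ln^5(2L)\,V,$$

*where $\langle\cdot,\cdot\rangle_j$ sums over the positions of group $j$.*

*Proof.* Identify functions that agree on the design. Put $l=1+\lceil\frac23\log_2L\rceil$ and $\eta=2^{-l}$.

**Fine scales.** In group $j$, choose a maximal set $\mathcal N_j$ of patterns of $\mathcal F'$ with pairwise Hamming distances exceeding $2\eta k_j\nu_j$. The capacity assumption gives $\ln|\mathcal N_j|\le d_jl^8$. Let $\pi_jf$ be a nearest element of $\mathcal N_j$ to $f$. Chaining through the analogous sets at finer scales gives

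$$E\max_f\nu_j^{-1}\langle\sigma,f-\pi_jf\rangle_j\le C\sum_{i\ge l}i^42^{-i/2}\sqrt{k_jd_j/\nu_j}\le Cl^4\sqrt\eta\,V.\tag{3}$$

Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones. So it remains to bound $\Gamma=E\max_fX_f$, where $X_f=\sum_j\nu_j^{-1}\langle\gamma,\pi_jf\rangle_j$ and $\gamma$ is standard Gaussian.

**Subsampling.** Let $m_j=\min\{\nu_j,\lceil16d_jl^8/(\eta k_j)\rceil\}$. If $m_j=\nu_j$, keep all positions of the group. Otherwise, draw $m_j$ independent uniform positions from each of its tasks. A prime will denote a sum over this subsample. Put

$$c_j=(m_j\nu_j)^{-1/2},\qquad K=\sum_jk_j\sqrt{m_j/\nu_j}\le CLl^4\eta^{-1/2}V.$$

In a subsampled group, two distinct elements of $\mathcal N_j$ have expected subsample distance at least $32d_jl^8$. Their distance falls below half its mean with probability at most $e^{-4d_jl^8}$. By a union bound, with probability at least $1-Le^{-2l^8}\ge1/2$ this happens for no pair in any group. On that event, $Y_f=\sum_jc_j\langle\gamma,\pi_jf\rangle'_j$ satisfies

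$$E(X_f-X_{f'})^2\le2E(Y_f-Y_{f'})^2.$$

Let $r_f=\sum_jc_j\|f-\pi_jf\|'_{1,j}$. For fixed $f$, its mean over subsamples is at most $4\eta K$. A maximizer $f^*$ of $X$ is independent of the subsample. We can therefore fix a subsample in the above event for which $Er_{f^*}\le8\eta K$.

**Comparison.** Put $u=\sqrt{2l}$. Applying (P3) with the means $-\sqrt2ur_f$ gives

$$\Gamma-8\sqrt2u\eta K\le E\max_f(X_f-\sqrt2ur_f)\le\sqrt2\,E\max_f(Y_f-ur_f).$$

Clipping the Gaussians in $Y$ to $[-u,u]$ costs at most $K\,E(|\gamma_1|-u)_+\le\eta K$. Each clipped variable is symmetric and bounded by $u$. By convexity, replacing it with $u$ times a Rademacher sign can only increase the expected maximum. Moreover,

$$\sum_jc_j\langle\sigma,\pi_jf\rangle'_j-r_f\le\sum_jc_j\langle\sigma,f\rangle'_j.$$

Hence $\Gamma\le C\sqrt l\,(G+\eta K)$, where $G$ is the quantity of Lemma 2 for the subsample. That lemma gives $G\le4\sqrt{KV}$. Adding (3) over the groups, we obtain the bound

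$$C\big(l^{5/2}L^{1/2}\eta^{-1/4}+l^{9/2}L\eta^{1/2}\big)V.$$

Since $\eta\asymp L^{-2/3}$, the lemma follows. ∎

For equal sample sizes, apply Lemma 6 to the groups $j\le\Lambda$ of Theorem 1. By the lower bound in Theorem 2, we may take $V=CT(\mathcal E+N^{-1/2})$. The remaining groups and the passage to $\mathcal F'$ cost at most $CT/\sqrt N$.

For arbitrary sample sizes, make each task a group. Let $v_t$ be the VC dimension of its patterns on the design. Tasks with $v_t=0$ have a single pattern and contribute zero in expectation. The others have capacity $Cv_t$ by (P2), and $\sqrt{v_t/N_t}\le16T\mathcal E$ by Lemma 2. Take $L=T$ and $V=CT\mathcal E$.

In both cases, Lemma 3 completes the proof. ∎

### 6.9 Proof to Theorem 5

For an integer $q\ge2$, put

$$\epsilon=q^{-2},\qquad L=q^3,\qquad\delta=q^{-10},\qquad b=8\delta^{-2}.$$

Level $j\le L$ has $k_j$ tasks of sample size $\nu_j$. Each of these tasks has $d_j$ blocks of $1/\epsilon$ inputs. Write $D_j=k_jd_j$, and suppose that for some $w>0$,

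$$d_j\ge b,\qquad D_{j+1}\ge bD_j,\qquad\nu_j\ge d_j/\epsilon,\qquad w/2\le k_j\sqrt{d_j/\nu_j}\le w.\tag{4}$$

On unused tasks, all functions and all predictions equal $1$. We construct an HS with

$$\mathcal E\le Cw/T,\qquad\mathcal R\ge cq^2w/T.\tag{5}$$

By Lemma 3, this proves the theorem through the following two choices.

- For equal sample sizes, take the largest $q$ with $(2b)^{2L+1}\le\min\{N,T\}$, so that $q^3\ln q\asymp\Lambda$. Put $k_j=\lfloor T(2b)^{-j}\rfloor$, $d_j=(2b)^{2j}$ and $w=T/\sqrt N$.
- For the second statement, take $q=\lfloor T^{1/3}\rfloor$, $k_j=1$, $d_j=b^j$, $\nu_j=nq^2b^j$ and $w=1/(q\sqrt n)$. The HS constructed below does not depend on $n$.

**The HS.** A *face* at level $j$ is a vector with entries in $\{-1,0,1\}$ and exactly one zero in each block. Its zeros are its *free* points. Recursively, attach a face $a^u$ to every admissible labeling $u$ of the levels below $j$, which we call a *prefix*. The admissible extensions of $u$ agree with $a^u$ wherever it is nonzero. Let $\mathcal F$ consist of the admissible labelings of all levels.

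Define

$$e^u=\epsilon^{-1}1\{a^u=0\}-1,\qquad\zeta^u=(a^u,e^u).$$

Each block contributes $\epsilon^{-2}-1$ to $\|\zeta^u\|^2$. We choose the faces so that $|\langle\zeta^u,\zeta^{u'}\rangle|\le\delta D_j/\epsilon^2$ for distinct prefixes at level $j$.

To see that this is possible, draw the faces independently and uniformly. The blocks of $\zeta^u$ are then independent and centered. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-4D_j/b}$. There are at most $2^{2D_j/b}$ prefixes, so the union bound is at most $2(2/e)^{4D_j/b}<1$.

**The Rademacher complexity.** Repeat each point of level $j$ exactly $r_j=\lfloor\epsilon\nu_j/d_j\rfloor\ge1$ times. Choose $f$ level by level, matching at each free point the sign of the sum of its Rademacher variables. The face at level $j$ depends only on earlier levels, so its fixed points contribute zero in expectation. Thus

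$$T\mathcal R\ge c\sum_jD_j\sqrt{r_j}/\nu_j\ge cL\sqrt\epsilon\,w=cq^2w.$$

**Majority vote at one point.** For $z=(t,x)$, let $p_z$ be the mass of $x$ under $P_t$, and let $\mu_z=P_t(x,+1)-P_t(x,-1)$. For binary $f$ and $h$,

$$er(h)-er(f)=\frac1{2T}\sum_z\mu_z(f(z)-h(z)).$$

We call the sum the *regret* of $h$. The value $h(z)=0$ will stand for a fair coin.

Split the sample of each level-$j$ task into six parts of size $m=\lfloor\nu_j/6\rfloor$. Fix a point and omit its subscript. In parts 1 to 4, let $\hat h,\hat h^1,\hat h^2,\hat h^3\in\{-1,0,1\}$ be the signs of the sums of its labels. In part 5, let $\hat\mu$ be the sum of its labels divided by $m$, and let $\hat\kappa=\sqrt{1+\ell}/m$, where $\ell$ is its number of occurrences.

Write $\bar h=E\hat h$, $\alpha=|\bar h|$ and $\kappa=E\hat\kappa$. In each part, the number of occurrences is at least $\max\{1,mp/2\}$ with probability at least $c\min\{1,mp\}$. In particular, $\kappa^2\asymp E\hat\kappa^2=(1+mp)/m^2$.

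The majority of $\ell\ge1$ independent signs of mean $\beta\ge0$ has mean at least $c\min\{1,\beta\sqrt\ell\}$. For odd $\ell$, this follows by integrating the derivative of that mean in $\beta$, which is

$$\ell\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}(1-\beta^2)^{(\ell-1)/2}.$$

An even $\ell$ gives the same mean as $\ell-1$. Taking $\beta=|\mu|/p$, we see that $\bar h$ has the sign of $\mu$ and that $\alpha\ge c\min\{1,|\mu|/\kappa\}$. Chebyshev's inequality also gives $\mu^2(1-\alpha)\le2p/m\le C\kappa^2$. Separating the cases $|\mu|\le\kappa$ and $|\mu|>\kappa$, we obtain an absolute constant $C_0$ with

$$|\mu|(1-\alpha)\le C_0\kappa\alpha.\tag{6}$$

**A linear bound on the regret.** Put $v=\mu(1-\alpha^2)$. For either value of $f\in\{\pm1\}$,

$$\mu(f-\bar h)\le vf-\tfrac12v\bar h.$$

If $f$ has the sign of $\mu$, this follows from $(1+\alpha)(1-\alpha/2)\ge1$. Otherwise, it follows from $|\mu|(1+\alpha)\ge|v|(1+\alpha/2)$.

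By (6), $|v|\le2C_0\kappa\alpha$, and hence

$$|v|\le\sqrt{|v|\alpha\cdot2C_0\kappa}\le\frac{v\bar h}{2\epsilon}+C_0\epsilon\kappa.$$

Fix $f\in\mathcal F$, and let $\zeta_j$ be the vector attached to its prefix at level $j$. Apply the last bound at the free points, and use $f=a^u$ at the others. The expected regret $\varrho_j$ of $\hat h$ at level $j$ then satisfies

$$\varrho_j\le\langle\xi_j,\zeta_j\rangle+C_0\epsilon^2\sum_z\kappa_z,\qquad\xi_j=\big(v,\ \tfrac12v\bar h+C_0\epsilon^2\kappa\big).$$

By (4), $\sum_z\kappa_z^2\le Ck_j/\nu_j\le Cw^2/D_j$. Since the level has $D_j/\epsilon$ points, the last term is at most $C\epsilon^{3/2}w=Cw/L$.

**Estimating the bound.** Put $\hat v=\hat\mu(1-\hat h^1\hat h^2)$ and

$$\hat\xi_j=\big(\hat v,\ \tfrac12\hat v\hat h^3+C_0\epsilon^2\hat\kappa\big).$$

This is an unbiased estimator of $\xi_j$. Moreover, $E\hat v^2\le2(\mu^2+p/m)(1-\alpha^2)\le C\kappa^2$, so $E\|\hat\xi_j\|^2\le Cw^2/D_j$. The entries of $\zeta_j$ are bounded by $1/\epsilon$. Lemma 4 and the independence of the tasks therefore give

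$$E|\langle\hat\xi_j-\xi_j,\zeta_j\rangle|\le\frac{Cw}{\epsilon\sqrt{D_j}}\le\frac{Cw}L.$$

**The learner.** At each level $j$, list the $1/\delta$ prefixes with the largest scores $\langle\hat\xi_j,\zeta^u\rangle$, or all prefixes if there are fewer. As in the Johnson bound [17], the average of $1/\delta$ distinct vectors $\zeta^u$ has squared norm at most $2\delta D_j/\epsilon^2$. An unlisted prefix scores no more than the average listed one. Its score is thus at most

$$\theta_j=\|\hat\xi_j\|\sqrt{2\delta D_j}/\epsilon,\qquad\text{where}\quad E\theta_j\le C\sqrt\delta\,w/\epsilon=Cw/L.$$

For each level $j$ and each listed prefix $u$, form a candidate classifier. It equals $u$ below level $j$, equals $a^u$ on the fixed points of level $j$, and equals $\hat h$ on all remaining points of the levels.

Let $j^*$ be the highest level at which the prefix of $f$ is listed. It exists, because the empty prefix is listed at level 1, and it is independent of $\hat h$. Consider the corresponding candidate, conditionally on parts 2 to 5.

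- Its regret below level $j^*$ is zero.
- By (6) and Cauchy–Schwarz, its expected regret at level $j^*$ is at most $C_0\sum_{z\text{ free}}\kappa_z\le Cw$.
- At each level $j>j^*$, the prefix of $f$ is unlisted. The expected regret there is $\varrho_j\le\theta_j+|\langle\hat\xi_j-\xi_j,\zeta_j\rangle|+Cw/L$.

The last upper bound is nonnegative and has mean at most $Cw/L$ at every level. The total expected regret of this candidate is therefore at most $Cw$.

Finally, output the candidate with the smallest task-averaged empirical error on part 6. There are at most $L/\delta$ candidates. For each one, the estimate of $\sum_z\mu_zh(z)$ is sub-Gaussian with variance proxy $C\sum_jk_j/\nu_j\le Cw^2/b$. Selection adds at most $Cw\sqrt{\ln(2L/\delta)/b}\le Cw$ to the expected regret. This proves (5). ∎

### 6.10 Proof to Theorem 6

Let $[u]$ denote $u$ clipped to $[-1,1]$. We show that

$$E\sup\frac1{TN}\sum_{t,i}\sigma_{ti}[f(z_{ti})]\le C\Big[\frac B{\sqrt N}+\Big(\frac{B^2\ln M}{NT}\Big)^{1/3}\Big],\tag{7}$$

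where the supremum is over all convex combinations of the kernels and all weights with $\sum_t\|w_t\|\le BT$. This set contains $\mathcal F_{s,1}$, and $\psi(\sigma u)\le\sigma[u]$. So (7) and Lemma 1 give the upper bound.

Round the norms up to $b_t=B\lceil\|w_t\|/B\rceil$. Then $\sum_tb_t\le2BT$, and there are at most $\binom{3T}T\le8^T$ such vectors. By McDiarmid's inequality, it suffices to bound the expectation for one fixed vector $b$, at an additional cost of $C/\sqrt N$.

Fix $\beta>0$. The tasks with $b_t>\beta$ contribute at most $2B/\beta$. For the others, let $K_t^m$ be the Gram matrix of kernel $m$ on task $t$, and put $u_t^m=\sigma_t'K_t^m\sigma_t$. By contraction and Cauchy–Schwarz, they contribute at most

$$\frac1{TN}E\sup_\theta\sum_{t:\,b_t\le\beta}b_t\Big(\sum_m\theta_mu_t^m\Big)^{1/2}
\le\frac{\sqrt{2BT}}{TN}\Big(E\max_m\sum_{t:\,b_t\le\beta}b_tu_t^m\Big)^{1/2}.$$

For $0\le a\le1/(4N)$, Gaussian linearization and $\operatorname{tr}K_t^m\le N$ give

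$$Ee^{au_t^m}\le\det(I-2aK_t^m)^{-1/2}\le e^{2aN}.$$

The exponential maximal inequality with parameter $1/(4N\beta)$ then bounds the expected maximum by $4N\beta\ln M+4NBT$. Altogether, the left side of (7) is at most

$$C\Big(\frac B{\sqrt N}+\frac B\beta+\sqrt{\frac{B\beta\ln M}{NT}}\Big).$$

Optimizing over $\beta$ proves (7).

For the lower bound, take $\min\{N,\lfloor B^2\rfloor\}$ orthonormal feature vectors in every task. These points are shattered with $\|w_t\|\le B$ for all $t$. The remark after the proof to Lemma 2 gives $\mathcal E\ge c\min\{1,B/\sqrt N\}$. ∎
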